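# Asymptotic Minimax Error in the Reconstruction of Approximately Sparse Signals in the DCT Domain

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal of length $N$ lies within mean square distance $\epsilon^2$ of a signal with $K$ nonzero discrete cosine transform (DCT) coefficients, and only $M$ randomly positioned samples are available. We show that the smallest worst-case mean square error of any reconstruction is**

$$\frac{N-M}{N}\Big(1+(2+o(1))\frac{K\log(N/K)}{M}\Big)\epsilon^2 .$$

**The formula holds as $N\to\infty$ with $K\le N^{1-c}$, $M\le(1-c)N$ and $K\log N\log B=o(M)$. Here $c>0$ is fixed, and $B\in[2,N^{1/c}]$ bounds the ratio of the sparse part to $\epsilon$. For $M\le\sqrt{NK}$ the nonsparse part is arbitrary. For larger $M$ we assume a bound on its peak value that grows as a power of $N$; without this assumption we determine the second term only up to a constant factor. An algorithm that is given $K$, $B$ and $\epsilon$ approaches the constant 2 in $O(MN)$ operations. No sampling pattern chosen in advance gives a smaller constant. The formula is extended to samples with additive Gaussian noise of standard deviation $O(\epsilon)$.**

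***Index Terms*—Audio inpainting, compressed sensing, discrete cosine transform, minimax error, missing samples.**

## I. Introduction

Blocks of audio signals are concentrated in the DCT domain, but they are not exactly sparse. When some samples are lost, the small coefficients limit the accuracy of the reconstruction. Compressive sensing theory usually bounds the resulting error by an unspecified multiple of their size.

Stanković and Brajović [1] asked for an exact relation instead. Building on the missing samples analysis of [2], they modeled the nonreconstructed coefficients as Gaussian noise. They concluded that the error in $K$ reconstructed coefficients is $K(N-M)/(M(N-1))$ times the energy of the remaining ones. Let $x_K$ be the best $K$-term approximation of $x$. If the positions of its coefficients have been found, their relation gives the total mean square error (MSE)

$$\Big(1+\frac{K(N-M)}{M(N-1)}\Big)\|x-x_K\|^2. \tag{1}$$

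In a nonsparse signal these positions cannot always be found. Relation (1) therefore leaves open what error is attainable from the samples alone.

The order of the error is known in related settings. A useful guarantee in terms of $\|x-x_K\|$ requires random measurements [3]. With freely designed linear measurements, a factor $1+\delta$ takes $\Theta(\delta^{-1}K\log(N/K))$ measurements [4], [5]. The constants are unspecified, and the lower bound of Price and Woodruff [5] assumes $\delta>\sqrt{K\log N/N}$. For samples of Fourier-sparse signals, guarantees up to constant or logarithmic factors are given in [6]–[8].

Exact constants are known under statistical models. The risk $2\sigma^2K\log(N/K)$ is classical for exactly sparse vectors in white Gaussian noise [9], and it extends to Gaussian measurement matrices [10]. For structured matrices, exact errors of convex estimators are known when the signal has independent random entries [11]. These results do not cover a deterministic nonsparse remainder observed through its own samples.

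The main result of this paper is the exact second-order formula for that problem:

$$\inf_{\hat x}\ \sup_{x\in\mathcal X}\ \mathrm E\|\hat x-x\|^2=\frac{N-M}{N}\Big(1+(2+o(1))\frac{K\log(N/K)}{M}\Big)\epsilon^2. \tag{2}$$

The class $\mathcal X$ consists of $K$-sparse signals of norm at most $B\epsilon$ plus a remainder of norm at most $\epsilon$. The remainder obeys the peak bound (4) when $M>\sqrt{NK}$. The limit is taken in the regime (5). For bounded $B$ and $K\le N^{1-c}$, this regime extends from $M\gg K\log N$ to the inpainting case, in which a fixed fraction of the samples is missing. To our knowledge, (2) is the first determination of this constant for point samples of deterministic nonsparse signals.

The upper bound has to overcome three difficulties.

1. The noise caused by missing samples need not have Gaussian tails.
2. The coupling effect noticed in [1] can double its variance at many DCT frequencies.
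3. When $M$ is comparable to $N$, a component that is large by chance on the available samples tends to have the opposite sign on the missing ones.

Section II gives the definitions. Section III analyzes the detection of components from a reduced set of observations. Section IV proves (2), and Section V treats additive noise. The appendices contain the proof of the detection theorem and a summary of the algorithm.

## II. Basic Definitions

For $n=0,\dots,N-1$ put $\theta_n=\pi(2n+1)/(2N)$. The DCT-II basis is

$$\phi_0(n)=1,\qquad \phi_k(n)=\sqrt2\cos(k\theta_n),\quad 1\le k<N .$$

For a set $U$ of positions write $\langle f,g\rangle_U=|U|^{-1}\sum_{n\in U}f(n)g(n)$ and $\|f\|_U^2=\langle f,f\rangle_U$. The subscript is omitted when $U$ contains all positions.

Capital letters denote coefficients, $X(k)=\langle x,\phi_k\rangle$, so that $\|x\|^2=\sum_kX(k)^2$. For a set $S$ of frequencies, $x_S=\sum_{k\in S}X(k)\phi_k$. The $2N$ functions $\pm\phi_k$ are called *atoms*.

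For every function $f$ and every integer $i\ge1$,

$$\sum_{k=0}^{N-1}\Big(\frac1N\sum_nf(n)\cos(ik\theta_n)\Big)^2\le 2i\,\|f\|^2. \tag{3}$$

This follows from Parseval's identity for the Fourier transform of length $2N$, because $ik$ takes each value modulo $2N$ at most $i$ times.

**The signal class.** The class $\mathcal X$ consists of the real signals $x=u+w$ in which $u$ has at most $K$ nonzero coefficients, $\|u\|\le B\epsilon$ and $\|w\|\le\epsilon$. If $M>\sqrt{NK}$, we also require

$$\max_n|w(n)|\le\Gamma\epsilon,\qquad \Gamma^2=K\Big(\frac NK\Big)^{\alpha},\qquad \alpha=\frac12\Big(1-\frac MN\Big)^2. \tag{4}$$

The set $\mathbf M$ of available positions is a uniformly random set of size $M$, and $\mathbf Q$ is its complement. A reconstruction may be randomized and may use $K$, $B$ and $\epsilon$. A supplied estimate of the remainder is also used in sparse Fourier algorithms [8], [12].

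**The regime.** A number $c\in(0,1)$ is fixed, and $N\to\infty$ with

$$1\le K\le N^{1-c},\quad M\le(1-c)N,\quad 2\le B\le N^{1/c},\quad K\log N\log B=o(M). \tag{5}$$

In this regime $\Gamma\ge N^{c^3/4}$, so (4) allows any polylogarithmic ratio of the peak to $\epsilon$. Except in Section V, we scale to $\epsilon=1$. Logarithms are natural. Put

$$\ell=\log(N/K),\qquad \lambda^2=2\ell/M,\qquad \eta=\sqrt\ell/M .$$

Then $\ell\ge c\log N$, $K\lambda^2\to0$, $\eta M\to\infty$ and $\lambda=\ell^{1/4}\sqrt{2\eta}$.

The algorithm has a fixed parameter $\kappa\in(0,1/8]$. The letter $C$ denotes constants that depend only on $c$ and $\kappa$. All $o(\cdot)$ terms are uniform in $x\in\mathcal X$. An event is *negligible* if its probability is $O(N^{-10-2/c})$.

We use three known facts.

**(F1)** The variance bound and Bernstein's inequality for sampling with replacement remain valid without replacement [13].

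**(F2)** Let $S$ be fixed and let $I$ be a uniformly random set of given size. For $0<\delta\le1$, the matrix $(\langle\phi_k,\phi_{k'}\rangle_I)_{k,k'\in S}$ is within $\delta$ of the identity in operator norm, except with probability at most $2|S|\exp(-\delta^2|I|/(6|S|))$ [14].

**(F3)** Delyon's inequality $e^{v-v^2/6}\le1+v+v^2/3$ holds for all real $v$ [15]. Indeed, the logarithm of the ratio of the right side to the left has derivative $v^3/(9+9v+3v^2)$.

## III. Reduced Set of Observations

List the available samples in random order and divide them into three blocks, of lengths

$$m_0=\lfloor\kappa M\rfloor,\qquad m=M-2m_0,\qquad m_0 .$$

The first block removes the strong components. The second detects the weak ones, and the third estimates their amplitudes.

For the analysis only, let $S$ be the positions of the $s=\lceil K+K/\kappa\rceil$ largest values $|X(k)|$. Let $b$ be the smallest of these values, and put $\mu=b+\lambda$. These quantities are not random. Since $(s-K)b^2\le\|x-x_K\|^2\le1$, we have $Kb^2\le\kappa$.

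### A. Removal of the Strong Components

This step is the usual iteration of median estimation and thresholding; compare [7], [8].

*Lemma 1:* From the first block one can compute a signal $f$ with the following properties outside a negligible event. Its coefficients vanish outside $S$, and the residual $r=x-f$ satisfies

$$|R(k)|\le\min\{|X(k)|,C\mu\}\ \text{ for all }k,\qquad \|r\|^2\le1+2\kappa+o(1). \tag{6}$$

*Proof:* The block supplies $m_0$ independent uniform positions as follows. When $j$ distinct positions have been used, repeat a uniformly chosen one of them with probability $j/N$. Otherwise take the next unused position of the block.

Suppose that the current estimate satisfies $\|x-f\|^2\le\mathcal E$, where $\mathcal E$ is known. Average $(x-f)\phi_k$ over $d$ new positions. The average has variance at most $2\mathcal E/d$. It is therefore within $\Delta=\sqrt{8\mathcal E/d}$ of its mean with probability at least $3/4$. Take the median of $\lceil C\log N\rceil$ such averages and add $F(k)$. The result $\tilde X(k)$ satisfies $\max_k|\tilde X(k)-X(k)|\le\Delta$, except with probability $N^{-11-2/c}$.

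Let $\tilde b$ be the $s$-th largest value of $|\tilde X(k)|$, so that $|\tilde b-b|\le\Delta$. The new $f$ keeps those $\tilde X(k)$ whose modulus exceeds $\tilde b+3\Delta$. A kept position has $|X(k)|>b+\Delta$, so it lies in $S$. A discarded position has $|X(k)|\le b+5\Delta$. Hence

$$|R(k)|\le\min\{|X(k)|,b+5\Delta\},\qquad \|r\|^2\le1+K(b+5\Delta)^2\le1+2\kappa+50K\Delta^2 .$$

Start from $f=0$ and $\mathcal E=(B+1)^2$. A round with $d=800K$ replaces $\mathcal E$ by $2+\mathcal E/2$. After $O(\log B)$ rounds $\mathcal E\le5$, and by (5) only $o(M)$ positions have been used. A last round with all remaining positions has $\Delta\le C\lambda$, which gives (6). ∎

In the rest of the analysis of the algorithm, expectations are restricted to the event of Lemma 1. This event depends only on the first block and its auxiliary randomness.

We discard the very large values of the residual by setting

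$$\bar r(n)=r(n)\,\mathbf 1\{r(n)^2\le1/\eta\}.$$

For every $x\in\mathcal X$,

$$\max_n|\bar r(n)|\le C\Gamma. \tag{7}$$

To see this, suppose first that $M\le\sqrt{NK}$. Then $\bar r^2\le\sqrt{NK}\le e^{\ell M/N}\Gamma^2$, and $\ell M/N\le\ell e^{-\ell/2}\le1$. Otherwise write $r=w+(u-f)$. The signal $u-f$ has bounded norm and at most $CK$ nonzero coefficients, so its peak is at most $C\sqrt K\le C\Gamma$. Together with (4), this proves (7).

### B. The Coupling Effect

The variance of $\bar r\phi_k$ depends on $k$, because $\phi_k^2=1+\cos(2k\theta_n)$. The next lemma shows that this dependence, and its analogues in all higher moments, matter at only a few frequencies.

Let $U_0$ be the set of positions outside the first block. For an atom $\psi$ define

$$\Phi_\psi=e^{y\psi-y^2/2}-1-y\psi,\qquad y=\lambda\bar r .$$

Call $\psi$ *regular* if $\psi\ne\pm\phi_0$ and the mean of $\Phi_\psi$ over $U_0$ is at most $\kappa\lambda^2/8$. Call the other atoms *exceptional*.

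*Lemma 2:* We have $|\Phi_\psi|\le Cy^2$, and there are at most $C\Gamma^2$ exceptional atoms.

*Proof:* The exponent $y\psi-y^2/2$ is at most 1. The first claim follows from this when $|y|\ge1$, and from Taylor's formula when $|y|\le1$.

For the second claim put $v=\sqrt2y\cos\vartheta-y^2/2$ and expand

$$e^{v}-1-\sqrt2y\cos\vartheta=\sum_{i\ge0}\gamma_i(y)\cos(i\vartheta).$$

The constant term is nonpositive:

$$\gamma_0(y)=e^{-y^2/2}\sum_{j\ge0}\frac{(y^2/2)^j}{(j!)^2}-1\le0 .$$

The second derivative of the expanded function in $\vartheta$ is $2y^2e^v\sin^2\vartheta-\sqrt2y(e^v-1)\cos\vartheta$. Its modulus is at most $Cy^2$. Thus $|\gamma_i(y)|\le Cy^2/i^2$ for $i\ge1$.

Substitute $\vartheta=k\theta_n$ and $y=\pm\lambda\bar r(n)$. Apply (3) to each function $\mathbf 1_{U_0}\gamma_i(\pm\lambda\bar r)$, and sum over $i$ by the triangle inequality. Using (7), we get

$$\Big(\sum_{\psi\neq\pm\phi_0}\big(\langle\Phi_\psi,1\rangle_{U_0}\big)_+^2\Big)^{1/2}\le C\lambda^2\|\bar r^2\|\sum_{i\ge1}i^{-3/2}\le C\lambda^2\Gamma .$$

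At most $C\Gamma^2$ of the means can therefore exceed $\kappa\lambda^2/8$. ∎

### C. Detection of the Weak Components

Let $n_1,\dots,n_m$ be the second block. Put $U_t=U_0\setminus\{n_1,\dots,n_t\}$, $U=U_m$ and $y_t=\lambda\bar r(n_t)$. Define an accumulated energy with a floor,

$$A_0=0,\qquad A_t=\max\{A_{t-1}+y_t^2,\ (1+5\kappa)\lambda^2t\}.$$

Each atom receives a score and a weight,

$$L_t(\psi)=\sum_{i\le t}y_i\psi(n_i)-\frac{A_t}{2}-\kappa\lambda^2t-\ell,\qquad \omega_t(\psi)=\frac{e^{L_t(\psi)}}{1+e^{L_t(\psi)}}. \tag{8}$$

As in [1], the score compares the DCT of the available samples with a level set by their energy. Here the comparison is recorded after every sample. Weights of this kind are standard in sequential prediction [16], and exponential martingales for sampling without replacement appear in [17].

The detected set and the total weights are

$$T=\Big\{k:\max_{\psi=\pm\phi_k}L_m(\psi)\ge\kappa\ell\Big\},$$

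$$\Omega(k)=\sum_{\psi=\pm\phi_k}\Big(\mathbf 1\{L_m(\psi)\ge\kappa\ell\}+\frac1m\sum_{t=0}^{m-1}\omega_t(\psi)\Big),\qquad Z=\sum_k\Omega(k). \tag{9}$$

Thus $0<\Omega(k)\le4$, and $\Omega(k)\ge1$ on $T$.

*Theorem 1:* Assume (5) and $x\in\mathcal X$. Put $\lambda_1=(1+6\kappa)\lambda$ and $Y=\sum_k\Omega(k)|\langle r,\phi_k\rangle_U|$. Then, for large $N$,

$$\mathrm E\|r_{S\setminus T}\|^2\le\sum_{k\in S}\min\{X(k)^2,\lambda_1^2\}+o(K\mu^2), \tag{10}$$

$$\mathrm EZ\le C\big(K+\mathrm EY/\lambda\big). \tag{11}$$

Appendix A contains the proof. By (10), each component of $S$ costs at most about $\lambda_1^2$ through missed detection. By (11), if the expected total weight greatly exceeds $K$, then the weighted frequencies correlate with the residual on the *unused* samples. The last step of the algorithm gains enough from this correlation to pay for estimating them.

## IV. Nonsparse Signal Reconstruction

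### A. Upper Bound

Let $n'_1,\dots,n'_{m_0}$ be the third block. If $\eta Z>1/4$, set $\bar g=0$. Otherwise start from $g_0=0$ and run the weighted least mean squares recursion

$$e_t=r(n'_t)-g_{t-1}(n'_t),\qquad G_t(k)=G_{t-1}(k)+\eta\,\Omega(k)\,e_t\,\phi_k(n'_t). \tag{12}$$

In that case let $\bar g$ be the average of $g_0,\dots,g_{m_0-1}$.

The reconstruction $\hat x$ equals $x$ on $\mathbf M$ and $f+\bar g$ on $\mathbf Q$. It is finally projected onto the ball of radius $B+1$, which cannot increase the error.

*Theorem 2:* Assume (5) and fix $\kappa\in(0,1/8]$. Uniformly over $x\in\mathcal X$,

$$\mathrm E\|\hat x-x\|^2\le\frac{N-M}{N}\Big(\|x-x_K\|^2+\big(2(1+6\kappa)^2+o(1)\big)\frac{K\ell}{M}\epsilon^2\Big).$$

*Proof:* Because of the projection, failure of Lemma 1 contributes $O(N^{-10})=o(K\lambda^2)$. Let $n^*$ be a uniformly chosen missing position. Let $\mathcal R$ be the conditional mean of $(r-\bar g)(n^*)^2$ given the first two blocks. It suffices to show that

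$$\mathrm E\mathcal R\le\|x-x_K\|^2+K\lambda_1^2+o(K\lambda^2). \tag{13}$$

*Comparison with a fixed correction.* Suppose $\eta Z\le1/4$. We use the worst-case analysis of least mean squares from [18]. For any signal $g^*$ put

$$d_t=\sum_k\frac{(G_t(k)-G^*(k))^2}{\Omega(k)},\qquad e_t^*=(r-g^*)(n'_t).$$

By (12) and $\phi_k^2\le2$,

$$d_t-d_{t-1}\le2\eta e_t(e_t^*-e_t)+2\eta^2Ze_t^2\le\eta\big((e_t^*)^2-(1-2\eta Z)e_t^2\big).$$

Let $g^*$ depend only on $x$ and the first two blocks. Then $(e_t^*)^2$ has conditional mean $\|r-g^*\|_U^2$. Given the samples used before it, $n'_t$ has the same distribution as $n^*$. So $e_t^2$ has the same conditional mean as $(r-g_{t-1})(n^*)^2$. Summing over $t$ and using convexity gives

$$\mathcal R\le(1+4\eta Z)\Big(\|r-g^*\|_U^2+\frac{d_0}{\eta m_0}\Big). \tag{14}$$

*Choice of the correction.* The algorithm need not know $g^*$. Take

$$g^*=r_{S\cap T}+p,\qquad P(k)=\sqrt\eta\,\Omega(k)\,\mathrm{sgn}\langle r,\phi_k\rangle_U .$$

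Then

$$\langle r,p\rangle_U=\sqrt\eta\,Y,\qquad \|p\|^2\le4\eta Z,\qquad \|r_{S\cap T}\|^2\le CK\mu^2,\qquad d_0\le CK\mu^2+2\eta Z .$$

Since $|U|\ge cN$, we have $\|\cdot\|_U\le C\|\cdot\|$. In particular, $\|r-g^*\|_U\le C$, and

$$2|\langle r_{S\cap T},p\rangle_U|\le C\big(\ell^{-1/8}K\mu^2+\ell^{1/8}\eta Z\big).$$

Expand the square in (14) and use $\eta m_0\ge\sqrt\ell/C$. This gives

$$\mathcal R\le\|r-r_{S\cap T}\|_U^2-2\sqrt\eta\,Y+C\ell^{1/8}\eta Z+C\ell^{-1/8}K\mu^2. \tag{15}$$

Inequality (15) also holds when $\eta Z>1/4$. In that case $\mathcal R=\|r\|_U^2\le C\eta Z$. Moreover, the Cauchy–Schwarz inequality and Parseval's identity give $Y\le C\sqrt Z$, so $\sqrt\eta\,Y\le C\eta Z$.

*The cost of the weights.* By (11), $\mathrm EY\ge\lambda(\mathrm EZ/C-K)$. Since $\sqrt\eta\,\lambda=\sqrt2\,\ell^{1/4}\eta$, for large $N$ we obtain

$$-2\sqrt\eta\,\mathrm EY+C\ell^{1/8}\eta\,\mathrm EZ\le2\sqrt\eta\,\lambda K=o(K\lambda^2).$$

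*The main term.* Put $q=x-x_S$, so that $r-r_{S\cap T}=q+r_{S\setminus T}$. The signal $q$ is not random and $U$ is a uniformly random set. Hence $\mathrm E\|q\|_U^2\le\|q\|^2$.

Since $q$ is orthogonal to $\phi_k$ for $k\in S$, (F1) gives

$$\mathrm E\sum_{k\in S}\langle q,\phi_k\rangle_U^2\le CK/N=o(K\mu^2).$$

It follows that $\mathrm E|\langle q,r_{S\setminus T}\rangle_U|=o(K\mu^2)$. By (F2), outside a negligible event, $\|r_{S\setminus T}\|_U^2\le(1+o(1))\|r_{S\setminus T}\|^2$. Combining these bounds with (10) and (15) yields

$$\begin{aligned}\mathrm E\mathcal R&\le\|q\|^2+\sum_{k\in S}\min\{X(k)^2,\lambda_1^2\}+o(K\mu^2)\\&\le\|x-x_K\|^2+K\lambda_1^2-K(b^2-\lambda_1^2)_++o(K\mu^2).\end{aligned}$$

The second line uses the fact that $S$ contains at least $K$ coefficients of modulus at least $b$ besides the $K$ largest. Finally, $\mu^2\le C\lambda^2+2(b^2-\lambda_1^2)_+$, and (13) follows. ∎

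### B. Lower Bound

*Theorem 3:* Assume (5). Let $\mathbf M$ be any set of $M$ positions, fixed or drawn independently of the signal. Every reconstruction from these samples satisfies

$$\sup_{x\in\mathcal X}\mathrm E\|\hat x-x\|^2\ge\frac{N-M}{N}\Big(1+(2-o(1))\frac{K\ell}{M}\Big)\epsilon^2 .$$

*Proof:* As in [5], [9], we place weak components in white noise. The random signal below does not depend on $\mathbf M$, so we may fix $\mathbf M$. Fix also $\delta\in(0,1)$.

Take $K$ disjoint groups of $J=\lfloor N/K\rfloor$ frequencies. From the $i$-th group choose an atom $\psi_i$ uniformly and independently, and put

$$u=a\sum_{i=1}^K\psi_i,\qquad a^2=(1-\delta)\lambda^2 .$$

Independently, let $w$ be uniform on the sphere $\|w\|=1$, conditioned on $\max_n|w(n)|\le\Gamma$. The conditioning event has probability tending to one, because $\Gamma$ is at least a power of $N$. For large $N$, $x=u+w$ belongs to $\mathcal X$.

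By symmetry $\mathrm Ew(n)^2=1$. For $n\in\mathbf Q$, the sign of $w(n)$ is independent of $u$ and of the observations. Let $\bar u$ be the conditional mean of $u$ given the observations. Then

$$\mathrm E\|\hat x-x\|^2\ge\frac1N\sum_{n\in\mathbf Q}\big(1+\mathrm Eu(n)^2\big)-\mathrm E\|\bar u\|^2. \tag{16}$$

We have $\sum_k\phi_k(n)^2=N$, and fewer than $K$ frequencies lie outside the groups. Hence

$$\mathrm Eu(n)^2\ge a^2(N-2K)/J\ge(1-o(1))Ka^2 .$$

It remains to show that $\mathrm E\|\bar u\|^2=o(Ka^2)$.

The energy of $\bar u$ in group $i$ is at most $a^2$ times the sum of the squared posterior probabilities of its atoms. This is at most $a^2$ times the largest of those probabilities. Therefore $\mathrm E\|\bar u\|^2\le a^2\sum_ip_i$, where $p_i$ is the best probability of identifying $\psi_i$ from the observations.

Let $h_d$ be the chi-square density with $d$ degrees of freedom. The density of the observed part of $w$, relative to standard Gaussian noise, is at most

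$$2\,\frac{\sup h_{N-M}}{h_N(N)}\le C .$$

Up to this factor, we may bound $p_i$ under Gaussian noise, with the other $K-1$ atoms revealed and subtracted.

Let $\Lambda_\psi$ be the likelihood ratio of the signal $a\psi$ against pure noise. If a decoder outputs $\psi$ on the event $D_\psi$, then

$$\mathrm P_\psi(D_\psi)\le\mathrm P_\psi(\log\Lambda_\psi>t)+e^t\,\mathrm P_0(D_\psi).$$

The events $D_\psi$ are disjoint. The success probability is therefore at most

$$\frac1{2J}\sum_\psi\mathrm P_\psi(\log\Lambda_\psi>t)+\frac{e^t}{2J}. \tag{17}$$

Under $\mathrm P_\psi$, the variable $\log\Lambda_\psi$ is Gaussian with mean $v_\psi$ and variance $2v_\psi$, where $v_\psi=\frac{a^2}2\sum_{n\in\mathbf M}\psi(n)^2$. Apply (3) with $i=2$ to the indicator of $\mathbf M$. It shows that $\sum_{n\in\mathbf M}\phi_k(n)^2\le(1+\delta/2)M$ for all but $16N/(\delta^2M)=o(N)$ frequencies. The frequencies that satisfy this bound have $v_\psi\le(1-\delta/2)\ell$.

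Take $t=(1-\delta/4)\ell$. By Chebyshev's inequality, the average of (17) over the groups tends to zero. Thus $\sum_ip_i=o(K)$. Substitute this into (16), and let $\delta\to0$. ∎

Since $\kappa$ is arbitrary, Theorems 2 and 3 prove (2).

*Example 1:* Assume (5) and $M\le\sqrt{NK}$, so that no peak condition is imposed. Then $M/N\le K/M$, and (2) becomes $1+(2+o(1))K\ell/M$. The excess over $\epsilon^2=1$ is $(2+o(1))\log(N/K)$ times the excess in (1). No method therefore attains (1) on the whole class.

*Example 2:* Assume (5) with half of the samples missing. The peak bound is $\Gamma=\sqrt K(N/K)^{1/16}$, and the minimax error is $\frac12+(2+o(1))K\ell/N$. By Theorem 3, no rearrangement of the missing positions improves either term.

*Remark:* Suppose that (4) is dropped for $M>\sqrt{NK}$. Theorem 3 remains true, since the class grows. Theorem 2 remains true with an unspecified constant in place of $2(1+6\kappa)^2$, as shown at the end of Appendix A. We do not know whether the constant is still 2.

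## V. Additive Noise Influence

*Corollary:* Assume (5). Suppose that the available samples contain independent $\mathcal N(0,\sigma^2)$ noise, with known $\sigma\le\epsilon/c$. Over $\mathcal X$, the minimax MSE per missing sample, measured against the noiseless signal, is

$$\epsilon^2+(2+o(1))\frac{K\log(N/K)}{M}\,(\epsilon^2+\sigma^2).$$

*Proof:* Extend the noise $\nu$ independently to all positions, and put $x'=u+(w+\nu)$. This signal belongs to the class with $(1+\kappa)(\epsilon^2+\sigma^2)$ in place of $\epsilon^2$, except with probability smaller than any power of $N$. The exception is harmless, because the output is bounded and the noise is Gaussian.

We have $\mathrm E\|x'-x'_K\|^2\le\epsilon^2+\sigma^2$. At a missing position the noise is independent of the reconstruction, so the MSE against $x'$ exceeds the MSE against $x$ by exactly $\sigma^2$. Theorem 2, with $\kappa\to0$, gives the upper bound.

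For the lower bound, repeat the proof of Theorem 3 with $\|w\|=\epsilon$ and $a^2=(1-\delta)\lambda^2(\epsilon^2+\sigma^2)$. Then $\|u\|=o(\epsilon)$. The density of the observed part of $w+\nu$ is at most $C$ times that of white Gaussian noise of variance $\epsilon^2+\sigma^2$. The rest of the proof is unchanged. ∎

## VI. Conclusion

For the class $\mathcal X$ in the regime (5), the worst-case error at a missing sample has two parts. The first is the power of the nonsparse remainder, which cannot be predicted. The second is $2K\log(N/K)/M$ times that power, and it comes from components too weak to be located. The coupling of DCT frequencies does not change the constant 2, and neither does the loss of a fixed fraction of the samples.

The results are asymptotic, and we make no claim about their accuracy at the block lengths used in audio processing. Two questions remain open here: whether the peak condition can be removed for $M>\sqrt{NK}$, and whether the constant can be attained without a supplied value of $\epsilon$.

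## Appendix A: Proof of Theorem 1

Write $\mathrm E_t$ for expectation given the first block and $n_1,\dots,n_t$. For an atom $\psi$ put $z_t=y_t\psi(n_t)$ and $\rho_t=\langle\bar r,\psi\rangle_{U_t}$. Then $\mathrm E_{t-1}z_t=\lambda\rho_{t-1}$, and $\rho_t$ is a martingale. For every nonnegative variable $\chi$ known at time $t$, it follows that

$$\mathrm E\,\chi|\rho_t|\le\mathrm E\,\chi|\rho_m|. \tag{18}$$

By (6), $\|\bar r\|^2_{U_0}\le\|r\|^2/(1-\kappa)\le1+4\kappa$ for large $N$. By (7) and Lemma 2, the functions $\bar r^2$ and $\Phi_\psi/\lambda^2$ have peak value and mean square at most $C\Gamma^2\le CN^{1-c/2}$. Each $U_t$ is a uniformly random subset of $U_0$ with at least $cN$ elements. Bernstein's inequality (F1) therefore shows that, outside a negligible event,

$$\|\bar r\|_{U_t}^2\le1+5\kappa,\qquad \langle\Phi_\psi,1\rangle_{U_t}\le\kappa\lambda^2/4 \tag{19}$$

for all $t\le m$ and all regular $\psi$. Failure of (19) changes the expectation bounds below by $O(N^{-5})$, and we omit these terms.

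*Regular atoms:* Since $A_t-A_{t-1}\ge y_t^2$, condition (19) at time $t-1$ gives

$$\mathrm E_{t-1}e^{L_t-L_{t-1}}\le e^{-\kappa\lambda^2}\Big(1+\lambda\rho_{t-1}+\frac{\kappa\lambda^2}4\Big)\le1+\lambda|\rho_{t-1}|-\frac{\kappa\lambda^2}2. \tag{20}$$

The potential $\Pi_t=\log(1+e^{L_t})$ satisfies

$$\Pi_0\le K/N,\qquad \Pi_m\ge\kappa\ell\,\mathbf 1\{L_m\ge\kappa\ell\},\qquad \Pi_t-\Pi_{t-1}\le\omega_{t-1}\big(e^{L_t-L_{t-1}}-1\big).$$

Put $\bar\omega=m^{-1}\sum_{t<m}\omega_t$. Summing over $t$ and using (18) and (20), we obtain

$$\kappa\ell\,\mathrm P(L_m\ge\kappa\ell)+\frac{\kappa\lambda^2m}2\,\mathrm E\bar\omega\le\frac KN+\lambda m\,\mathrm E\,\bar\omega|\rho_m| .$$

Let $\Omega_\psi$ be the contribution of $\psi$ to (9). Since $\ell\le\lambda^2m\le2\ell$,

$$\mathrm E\,\Omega_\psi\le C\frac KN+\frac C\lambda\,\mathrm E\,\Omega_\psi|\rho_m|. \tag{21}$$

*Exceptional atoms:* We use Serfling's martingale for sampling without replacement [19]. Put $N_0=|U_0|$ and $D_t=\sum_{i\le t}z_i-t\lambda\rho_t$. The identity $\lambda(\rho_t-\rho_{t-1})=-(z_t-\lambda\rho_{t-1})/(N_0-t)$ gives

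$$D_t-D_{t-1}=\beta_t\,(z_t-\mathrm E_{t-1}z_t),\qquad \beta_t=\frac{N_0}{N_0-t}\le\frac N{N-M}.$$

By the choice of $\alpha$ in (4), the variable $v=\alpha\beta_tz_t$ satisfies $v^2\le\alpha y_t^2$. By (F3),

$$\mathrm E_{t-1}e^{v-v^2/6}\le\exp\big(\mathrm E_{t-1}v+\tfrac13\mathrm E_{t-1}v^2\big).$$

Iterating this inequality yields

$$\mathrm E\exp\Big(\alpha D_t-\frac\alpha6\sum_{i\le t}y_i^2-\frac\alpha3\sum_{i\le t}\mathrm E_{i-1}y_i^2\Big)\le1 .$$

Under (19), both sums are at most $A_t$. If also $\rho_t\le\kappa\lambda$, then $L_t\le D_t-A_t/2-\ell$. Hence the expectation of $e^{\alpha L_t}$ over the event where both conditions hold is at most $e^{-\alpha\ell}=K/\Gamma^2$.

Let $\chi$ be $\omega_t$ for $t<m$, or $\mathbf 1\{L_m\ge\kappa\ell\}$ for $t=m$. In both cases $\chi\le e^{\alpha L_t}$. Splitting according to whether $\rho_t\le\kappa\lambda$ gives

$$\mathrm E\chi\le\frac K{\Gamma^2}+\frac1{\kappa\lambda}\,\mathrm E\,\chi|\rho_t| .$$

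By (18),

$$\mathrm E\,\Omega_\psi\le\frac{2K}{\Gamma^2}+\frac C\lambda\,\mathrm E\,\Omega_\psi|\rho_m|. \tag{22}$$

*The total weight:* Sum (21) over at most $2N$ regular atoms. Sum (22) over the exceptional atoms, of which there are at most $C\Gamma^2$ by Lemma 2. Since $|r-\bar r|\le\sqrt\eta\,r^2$, we have $|\langle r-\bar r,\psi\rangle_U|\le C\sqrt\eta=o(\lambda)$. Therefore

$$\mathrm EZ\le CK+\frac C\lambda\mathrm EY+o(1)\,\mathrm EZ ,$$

which proves (11).

*Missed components:* Let $I=\{n_1,\dots,n_m\}$ and

$$V=\max_{t\le m}\Big|\sum_{i\le t}\big(y_i^2-\mathrm E_{i-1}y_i^2\big)\Big| .$$

Doob's inequality and $\bar r^2\le1/\eta$ give $\mathrm EV^2\le Cm\lambda^4/\eta$. Under (19),

$$A_m=\max_{0\le t\le m}\Big((1+5\kappa)\lambda^2t+\sum_{i>t}y_i^2\Big)\le(1+5\kappa)\lambda^2m+2V .$$

Recall that $m\ge(1-2\kappa)M$ and $\kappa\le1/8$. For $k\notin T$, (8) then implies

$$|\langle\bar r,\phi_k\rangle_I|\le\frac{(1+\kappa)\ell}{\lambda m}+\frac{A_m}{2\lambda m}+\kappa\lambda\le\lambda_1+\frac V{\lambda m}. \tag{23}$$

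The mean square of the last term is at most $C\lambda^2/(\eta m)=o(\lambda^2)$.

For $k\in S$, use $r=q+r_S$ with $q=x-x_S$ to write

$$\langle\bar r,\phi_k\rangle_I-R(k)=\langle q,\phi_k\rangle_I+\big(\langle r_S,\phi_k\rangle_I-R(k)\big)-\langle r-\bar r,\phi_k\rangle_I .$$

For each of the three terms, we bound the expected sum of squares over $k\in S$.

- The first has mean zero, and its variance is at most $C/m$ by (F1). Its total is at most $CK/m$.
- The second has total $o(K\mu^2)$, by (F2) for the fixed set $S$ and the bound $\|r_S\|^2\le CK\mu^2$.
- Given the first block, the third has mean $O(\sqrt\eta)$ and variance $O(1/m)$. Its total is at most $CK\eta$.

All three totals are $o(K\mu^2)$. Together with (6) and (23), this shows that

$$|R(k)|\le\min\{|X(k)|,\lambda_1\}+\zeta_k\quad(k\in S\setminus T),\qquad \mathrm E\sum_{k\in S}\zeta_k^2=o(K\mu^2).$$

Since $|S|\lambda_1^2\le CK\mu^2$, Minkowski's inequality gives (10). ∎

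*Without the peak condition:* Condition (4) was used only through (7), to count the exceptional atoms and to obtain (19). Without it, replace $\kappa\lambda^2t$ in (8) by $C_1\lambda^2t$, with $C_1$ large. The bounds $|\Phi_\psi|\le Cy^2$ and $\|\bar r\|_{U_t}\le C$ always hold. They give the final bound in (20) for every atom, so (21) holds for every atom. They also give $A_m\le C\lambda^2m+2V$. Theorems 1 and 2 then follow with $\lambda_1=C\lambda$, as stated in the Remark.

## Appendix B: Reconstruction Algorithm

The inputs are the available samples and the numbers $K$, $B$, $\epsilon$, $\kappa$ and $c$.

1. Divide the samples by $\epsilon$, order them at random, and form the three blocks.
2. On the first block, compute $f$ by the rounds in the proof of Lemma 1.
3. On the second block, update the scores (8) and form the weights (9).
4. On the third block, compute $\bar g$ from (12) if $\eta Z\le1/4$. Otherwise set $\bar g=0$.
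5. Fill the missing positions with $f+\bar g$, project onto the ball of radius $B+1$, and multiply by $\epsilon$.

Each sample requires $O(N)$ arithmetic operations and evaluations of elementary functions. The total is $O(MN)$.
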